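# GOLDMAN–TUCKER SETS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In a polyhedron, a point lies in the relative interior of the face exposed by a vector if and only if the vector lies in the relative interior of the normal cone at the point. This geometric form of the Goldman–Tucker theorem is central to the work of Burke and Moré on exposed faces. We ask which closed convex sets in $\mathbb{R}^n$ have this property and keep it whenever linear equality constraints are added, and we characterize them by a condition on feasible directions. The main result is that a semialgebraic set of this kind that contains no line is a polyhedron, is smooth and strictly convex, or is a cone over a smooth and strictly convex compact set. As a consequence, consider a closed, pointed, semialgebraic convex cone with nonempty interior. All primal-dual strictly feasible programs over it have solutions that are strictly complementary, with respect to both the cone and its dual, if and only if the cone is polyhedral or has a smooth and strictly convex base. Both classifications hold in any o-minimal structure on the real field, and both fail for arbitrary convex sets. They rest on a theorem valid for every closed convex set: unless its normal cone belongs to a countable exceptional collection, a nonsmooth boundary point is the unique maximizer of a linear function on some planar section, and is degenerate there.

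## 1 Introduction

The local analysis of algorithms for constrained optimization often starts from the assumption that a solution is strictly complementary. For the problem

$$\max\{\langle d,x\rangle : x\in\Omega\cap A\}, \tag{1.1}$$

where $\Omega\subset\mathbb{R}^n$ is closed and convex and $A$ is affine, such a solution exists whenever $\Omega$ is a polyhedron and the maximum is attained. This is the theorem of Goldman and Tucker [11]. In conic programming strict complementarity is generic, but it can fail; see Alizadeh, Haeberly, and Overton [1], and Pataki and Tunçel [15]. In this paper we study the sets $\Omega$ for which it never fails.

The question is suggested by two results in the paper of Burke and Moré [4]. Let $E(d)$ be the set of maximizers of $\langle d,\cdot\rangle$ on $\Omega$, let $N(x)$ be the normal cone at $x$, and let $\operatorname{ri}$ denote the relative interior. The first result [4, Theorem 2.4], which is due to Burke [3], is that every polyhedron satisfies

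$$x\in\operatorname{ri}E(d)\iff d\in\operatorname{ri}N(x). \tag{1.2}$$

The second [4, Theorem 3.2] is that the sets $F+\operatorname{ri}N(F)$, where $F$ ranges over the faces of a polyhedron, partition $\mathbb{R}^n$. Burke and Moré give a planar convex set for which both statements are false.

We show in Section 2 that these two statements are equivalent for every closed convex set. They do not characterize polyhedra, since they hold for a ball and for the cone of positive semidefinite matrices. The ball, however, keeps them when equality constraints are added, while the semidefinite cone of order three does not. We call $\Omega$ a *Goldman–Tucker set* if (1.2) holds for every nonempty section $\Omega\cap A$, and we ask what these sets are.

Section 3 gives a local answer. Let $D^+(x)$ be the set of feasible directions at $x$ whose negatives are not feasible, and let $T^+(x)$ be the set of tangent directions whose negatives are not tangent. Then $\Omega$ is a Goldman–Tucker set if and only if

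$$D^+(x)=T^+(x),\qquad x\in\Omega. \tag{1.3}$$

Section 4 shows that (1.3) is very restrictive. In any closed convex set, the nonsmooth points at which $T^+(x)\subset D^+(x)$ have only countably many different normal cones.

The main result appears in Section 5. Suppose that $\Omega$ contains no line and is semialgebraic or, more generally, definable in an o-minimal structure on the real field. Then $\Omega$ is a Goldman–Tucker set if and only if it is a polyhedron, a smooth and strictly convex set, or a translate of a cone over a smooth and strictly convex compact set. Without definability, polyhedral and curved behavior can be mixed: any nonempty closed subset of the sphere is the set of smooth extreme points of a compact Goldman–Tucker set.

The closest earlier results concern a single feasible set. De Carli Silva and Tunçel [6] relate strict complementarity for a large class of objectives on a fixed compact set to the facial exposedness of its polar. In [7] they show that strict complementarity fails generically on the boundary of the normal cone at a vertex of the elliptope. Weis [21] studies the sets in which every touching cone is a normal cone, which is the forward implication in (1.2). He shows that this property survives projections but can be lost in sections. He also observes that in the plane it forces two boundary segments to meet at each nonsmooth point, and he raises the question of higher dimensions. The inclusion $T^+(x)\subset D^+(x)$ extends his planar condition.

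Peña and Roshchina [16] extend the Goldman–Tucker partition to products of cones, and Chua and Tunçel [5] study strict complementarity when one cone is a section of another. Roshchina and Tunçel [19] use tangent cones to study a different duality property, facial dual completeness. A converse of the linear programming duality theorem, concerning duality gaps, is due to Shapiro and Nemirovski [20]. We know of no earlier classification of the sets or cones for which strict complementarity always holds.

The last two sections contain applications. Section 6 derives a converse of the Goldman–Tucker theorem for conic programs. Section 7 determines when exact recovery by norm minimization forces the existence of a nondegenerate dual certificate.

## 2 Faces and Cells

In this section $C$ is a nonempty closed convex set in $\mathbb{R}^n$, and $P$ is the Euclidean projection onto $C$. We use Rockafellar [18] for standard facts about convex sets.

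Faces are nonempty, and a face is *exposed* if it has the form $E(d)$. The normal cone is constant on the relative interior of a face $F$, and we denote it by $N(F)$. The cone of feasible directions at $x\in C$ is $D(x)=\mathbb{R}_+(C-x)$. Its closure is the tangent cone $T(x)$, which is the polar of $N(x)$. We set

$$L(x)=T(x)\cap(-T(x))=N(x)^\perp,$$

$$D^+(x)=D(x)\setminus(-D(x)),\qquad T^+(x)=T(x)\setminus L(x).$$

A subscript identifies the set when necessary. Following Dunn [9], we say that a maximizer $x\in E(d)$ is *nondegenerate* if $d\in\operatorname{ri}N(x)$.

The two sides of (1.2) have parallel descriptions in terms of these directions.

**Lemma 2.1** *If $x\in C$ and $d\in N(x)$, then*

$$x\in\operatorname{ri}E(d)\iff \langle d,w\rangle<0\ \text{ for all } w\in D^+(x),$$

$$d\in\operatorname{ri}N(x)\iff \langle d,w\rangle<0\ \text{ for all } w\in T^+(x).$$

**Proof.** A point is in the relative interior of a convex set exactly when its cone of feasible directions is a subspace. For the set $E(d)$ and the point $x$ this cone is $D(x)\cap d^\perp$, which is a subspace exactly when it misses $D^+(x)$.

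By [18, Corollary 11.6.2], $d$ is on the relative boundary of the cone $N(x)$ exactly when it is a zero of a linear function that is nonpositive, and not identically zero, on $N(x)$. These functions are the functions $\langle\cdot,w\rangle$ with $w\in T^+(x)$. ■

The first identity in the next lemma is equation (2.3) of Burke and Moré [4].

**Lemma 2.2** *If $d\in\operatorname{ri}N(x)$, then $E(d)=C\cap[x+L(x)]$ and $N(E(d))=N(x)$. In particular, distinct normal cones of $C$ have disjoint relative interiors.*

**Proof.** If $y\in C$, then $y-x\in T(x)$, and Lemma 2.1 shows that $\langle d,y-x\rangle=0$ if and only if $y-x\in L(x)$. This is the first identity.

Now let $y\in\operatorname{ri}E(d)$. Every vector in $N(x)$ is orthogonal to $y-x$, and so belongs to $N(y)$. Every vector in $N(y)$ defines a linear function that is constant on $E(d)$, and so belongs to $N(x)$. ■

We call $F+\operatorname{ri}N(F)$ the *cell* of the face $F$. Since $F\subset E(d)$ for each $d\in N(F)$, a decomposition $z=y+d$ with $y\in F$ and $d\in N(F)$ must be given by

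$$y=P(z),\qquad d=z-P(z). \tag{2.1}$$

We treat covering and disjointness of the cells separately.

**Lemma 2.3** *The following statements are equivalent.*

1. *The cells cover $\mathbb{R}^n$.*
2. *Every linear function that attains its maximum on $C$ has a nondegenerate maximizer.*
3. *If $x\in\operatorname{ri}E(d)$, then $d\in\operatorname{ri}N(x)$.*

**Proof.** Assume 1, and let $y\in E(d)$. The point $y+d$ projects to $y$ and lies in the cell of some face $F$. By (2.1), $d\in\operatorname{ri}N(F)$, so any point of $\operatorname{ri}F$ is a nondegenerate maximizer. Lemma 2.2 shows that 2 implies 3. Finally, if 3 holds, then any point $z$ lies in the cell of the face $E(z-P(z))$. ■

**Lemma 2.4** *The following statements are equivalent.*

1. *The cells of distinct faces are disjoint.*
2. *Every face is exposed.*
3. *$D^+(x)\subset T^+(x)$ for all $x\in C$.*
4. *If $d\in\operatorname{ri}N(x)$, then $x\in\operatorname{ri}E(d)$.*

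**Proof.** Assume 1, let $F$ be a face, and choose $d\in\operatorname{ri}N(F)$. The face $E(d)$ contains $F$ and, by Lemma 2.2, has the same normal cone. The two cells therefore meet, and $F=E(d)$.

Assume 2. Given $x$, choose $d$ with $x\in\operatorname{ri}E(d)$. Since $d$ is orthogonal to $L(x)$, Lemma 2.1 shows that $D^+(x)$ misses $L(x)$. This proves 3. Lemma 2.1 also shows that 3 implies 4.

If 4 holds and $z$ is in the cell of $F$, then (2.1) gives $F=E(z-P(z))$. This proves 1. ■

**Definition.** The set $C$ is *complementary* if it satisfies (1.2) for all $x\in C$ and all $d$. It is *straight at* $x$ if $T^+(x)\subset D^+(x)$, and it is *straight* if this holds at every point.

Lemmas 2.3 and 2.4 show that $C$ is complementary if and only if its cells partition $\mathbb{R}^n$. A comparison of the two lemmas might suggest that the cells cover $\mathbb{R}^n$ only if $C$ is straight. This is false.

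**Example.** Let $C$ be the cone of positive semidefinite matrices of order three. For $d\in N(x)$, each side of (1.2) says that the ranks of $x$ and $d$ add up to three. Thus $C$ is complementary. Now let

$$x=e_1e_1^T,\qquad w=e_2e_2^T+e_1e_3^T+e_3e_1^T.$$

The trailing $2\times2$ block of $w$ is positive semidefinite and nonzero, so $w\in T^+(x)$. But $x+tw$ has a principal minor equal to $-t^2$, so $w\notin D(x)$.

## 3 Sections

We now show that straightness is the condition under which the covering property survives equality constraints. From here on, $\Omega$ is a closed convex set in $\mathbb{R}^n$ with nonempty interior, and $n\ge2$. Nothing is lost by this assumption, because we may work in the affine hull of $\Omega$, and closed convex sets of dimension at most one are polyhedra.

A *section* is a nonempty set $S=\Omega\cap A$ with $A$ affine. It is an *interior* section if $A$ meets $\operatorname{int}\Omega$, and a *planar* section if $\dim A=2$.

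**Definition.** The set $\Omega$ is a *Goldman–Tucker set* if all of its sections are complementary.

Write $A=x+M$, where $x\in S$ and $M$ is a subspace. For every section,

$$D_S(x)=D(x)\cap M,\qquad D_S^+(x)=D^+(x)\cap M. \tag{3.1}$$

For an interior section, $N_S(x)=N(x)+M^\perp$ by [18, Corollary 23.8.1]. Hence $T_S(x)=T(x)\cap M$, and

$$\operatorname{ri}N_S(x)=\operatorname{ri}N(x)+M^\perp,\qquad T_S^+(x)=T^+(x)\cap M. \tag{3.2}$$

Any failure of straightness produces a degenerate problem in two variables.

**Lemma 3.1** *Let $w\in T^+(x)\setminus D(x)$. There is a nonzero $d\in N(x)$ with $\langle d,w\rangle=0$. For any such $d$ and any $e\in\operatorname{int}\Omega$, the point $x$ is the only maximizer of $\langle d,\cdot\rangle$ on the planar interior section*

$$S=\Omega\cap\big[x+\operatorname{span}\{w,e-x\}\big],$$

*and it is degenerate.*

**Proof.** The interior of $T(x)$ is contained in $D(x)$. Thus $w$ is on the boundary of $T(x)$, and $d$ exists. Since $\langle d,e-x\rangle<0=\langle d,w\rangle$, the section is planar, and the maximizers are the points of $\Omega$ on the line $x+\mathbb{R}w$. Neither $w$ nor $-w$ is feasible, so $x$ is the only one. By (3.2), $w\in T_S^+(x)$, and Lemma 2.1 gives $d\notin\operatorname{ri}N_S(x)$. ■

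**Theorem 3.2** *The set $\Omega$ is straight if and only if every linear function that attains its maximum on an interior section has a nondegenerate maximizer there. It suffices to test planar interior sections.*

**Proof.** If $\Omega$ is straight, then (3.1) and (3.2) show that every interior section $S$ is straight. Lemma 2.1 then shows that every point of $\operatorname{ri}E_S(d)$ is nondegenerate. The converse follows from Lemma 3.1. ■

The corresponding result for both implications in (1.2) includes the sections that miss the interior.

**Theorem 3.3** *The following statements are equivalent.*

1. *$D^+(x)=T^+(x)$ for all $x\in\Omega$.*
2. *$\Omega$ is a Goldman–Tucker set.*
3. *Every planar interior section of $\Omega$ is complementary.*

**Proof.** Assume 1, and let $S=\Omega\cap(x+M)$ with $x\in\Omega$. In view of Lemma 2.1, statement 2 follows if we show that $D_S^+(x)=T_S^+(x)$. By (3.1),

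$$D_S^+(x)=T^+(x)\cap M. \tag{3.3}$$

If $w$ belongs to this set, then $w\in T_S(x)$ and $-w\notin T(x)$, so $w\in T_S^+(x)$.

Conversely, let $w\in T_S^+(x)$, so that $w\in T(x)\cap M$. The cone $T_S(x)$ is not a subspace. Hence neither is $D_S(x)$, and we can choose $u\in D_S^+(x)$. If $w$ were in $L(x)$, then (3.3) would give $\epsilon u-w\in D_S^+(x)$ for every $\epsilon>0$, and thus $-w\in T_S(x)$. This is impossible, so $w\in T^+(x)\cap M=D_S^+(x)$.

Statement 2 clearly implies 3. Assume 3. Then $\Omega$ is straight by Theorem 3.2 and Lemma 2.3, and it remains to exclude a vector $w\in D^+(x)\cap L(x)$. If such a vector exists, then $x$ is a boundary point. Choose $d\in\operatorname{ri}N(x)$ and $e\in\operatorname{int}\Omega$, and form the section $S$ of Lemma 3.1. The cone $N(x)$ is pointed and nonzero, so $d\ne0$. Thus $\langle d,e-x\rangle<0=\langle d,w\rangle$, and $S$ is planar. By (3.2), $d\in\operatorname{ri}N_S(x)$. But $w\in D_S^+(x)$, so Lemma 2.1 gives $x\notin\operatorname{ri}E_S(d)$. This contradicts 3. ■

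By Lemma 2.4, the Goldman–Tucker sets are therefore the straight sets whose faces are all exposed. Neither requirement implies the other. Every face of a half-ball is exposed, but a half-ball is not straight at its rim. The convex hull of a ball and an outside point is straight, but the points where its conical part touches the ball are not exposed.

## 4 Corners

Straightness is automatic where $N(x)$ is a ray, because $T^+(x)$ is then the interior of $T(x)$. In this section we show that it is exceptional at all other boundary points.

**Definition.** A point $x\in\Omega$ is a *corner* if $\dim N(x)\ge2$. A face $F$ is a *corner face* if $\dim N(F)\ge2$.

We use the Moreau decomposition. Every $y\in\mathbb{R}^n$ has a unique representation $y=w+d$ with $w\in T(x)$, $d\in N(x)$, and $\langle w,d\rangle=0$; it is given by $w=P_{T(x)}(y)$ and $d=P_{N(x)}(y)$. For $y=-\nabla f(x)$, the vector $w$ is the projected gradient of $f$. The following theorem says that the projected gradient is seldom a feasible direction.

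**Theorem 4.1** *There is a countable collection $\mathcal N$ of normal cones of $\Omega$ with the following property. If $N(x)\notin\mathcal N$, then $N(x)$ has a face $N_0\ne N(x)$ such that*

$$P_{T(x)}(y)\notin D(x)\quad\text{for almost every } y \text{ with } P_{N(x)}(y)\notin N_0.$$

**Proof.** Let $r(z)=z-P(z)$, where $P$ is the projection onto $\Omega$. For each normal cone $N$ of $\Omega$, define the Borel set

$$W(N)=\{(z_1,\dots,z_n)\in(\mathbb{R}^n)^n : r(z_1)+\dots+r(z_n)\in\operatorname{ri}N\}.$$

These sets are pairwise disjoint by Lemma 2.2. Hence only countably many have positive Lebesgue measure, and we let $\mathcal N$ consist of the corresponding cones.

Fix $x$ with $N=N(x)\notin\mathcal N$, and write $T=T(x)$. The set $Y=\{y:P_T(y)\in D(x)\}$ is the increasing union of the closed sets

$$Y_j=\{y: x+P_T(y)/j\in\Omega\},\qquad j=1,2,\dots.$$

Let $\Gamma$ be the set of $d\in N$ such that $\{y\in Y:\|P_N(y)-d\|<\epsilon\}$ has positive measure for every $\epsilon>0$. Note that $0\in\Gamma$, because $Y$ contains the interior of $T$. The set $N\setminus\Gamma$ is covered by countably many balls whose preimages under $P_N$ meet $Y$ in null sets. Therefore $P_N(y)\in\Gamma$ for almost every $y\in Y$. We take $N_0$ to be the smallest face of $N$ that contains $\Gamma$. It only remains to prove that $N_0\ne N$.

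Suppose that $N_0=N$. Choose $d_1,\dots,d_n\in\Gamma$, with repetitions allowed, that span the same subspace as $\Gamma$. Let $N_1$ be the face of $N$ that has $d_1+\dots+d_n$ in its relative interior. Then $N_1$ contains each $d_i$, and since $N_1=N\cap\operatorname{span}N_1$, it contains $\Gamma$. Hence $N_1=N$, that is, $d_1+\dots+d_n\in\operatorname{ri}N$.

We can now choose $\epsilon>0$ so that $u_1+\dots+u_n\in\operatorname{ri}N$ whenever $u_i\in N$ and $\|u_i-d_i\|<\epsilon$ for all $i$. By the definition of $\Gamma$, there is a $j$ for which all of the sets

$$V_i=\{y\in Y_j:\|P_N(y)-d_i\|<\epsilon\},\qquad 1\le i\le n,$$

have positive measure.

Let $y\in V_i$, and set $p=x+P_T(y)/j$ and $u=P_N(y)$. Then $p\in\Omega$. The vector $u$ is normal at $x$ and orthogonal to $p-x$, so it is normal at $p$. Since $x+y/j=p+u/j$, we obtain

$$r(x+y/j)=P_N(y)/j.$$

Thus $W(N)$ contains the product of the sets $x+V_i/j$. This product has positive measure, contrary to $N\notin\mathcal N$. ■

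Both exceptions in Theorem 4.1 are needed. If $F$ is quasi-polyhedral in the sense of [4], then its cell has nonempty interior, and $N(F)\in\mathcal N$. At a point on the rim of a half-ball, the face $N_0$ accounts for the normal to the flat side.

Countability of vertices and facets is classical, and Anderson and Klee [2] bound the size of the set of corners of each order. Ma and Sun [14] use these bounds to restrict the face dimensions of a convex body and its polar. The corners themselves can have uncountably many normal cones. The next result says that almost none of them is straight.

For this result, recall that a set is *definable* if it belongs to a fixed o-minimal structure on the real field. Semialgebraic sets are the basic example. We need only two facts, for which see van den Dries [8]: sets described by first-order formulas in definable sets are definable, and a countable definable set is finite.

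**Corollary 4.2** *If $x$ is a corner and $N(x)\notin\mathcal N$, then $\Omega$ is not straight at $x$, and $x$ is the unique maximizer, and a degenerate one, of a linear function on some planar interior section.*

*In particular, the corners at which $\Omega$ is straight have only countably many different normal cones. They have only finitely many if $\Omega$ is definable.*

**Proof.** Let $N_0$ be given by Theorem 4.1. The set

$$O=\{y: P_{T(x)}(y)\notin L(x),\ P_{N(x)}(y)\notin N_0\}$$

is open. We show that it is nonempty. The cone $N(x)$ is pointed, so it is generated by its extreme rays, and one of them contains a vector $d\notin N_0$. Since $\dim N(x)\ge2$, this vector is on the relative boundary of $N(x)$. Lemma 2.1 gives $w\in T^+(x)$ with $\langle d,w\rangle=0$, and then $w+d\in O$.

By Theorem 4.1, $P_{T(x)}(y)\in T^+(x)\setminus D(x)$ for almost every $y\in O$. Lemma 3.1 now yields the first claim, and countability follows.

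Assume that $\Omega$ is definable, and let $\Pi_x$ be the matrix of the orthogonal projection onto $\operatorname{span}N(x)$. If $N(x)=N(x')$, then $x-x'$ is orthogonal to this cone, so $(\Pi_x,\Pi_xx)=(\Pi_{x'},\Pi_{x'}x')$. Conversely, equality of these pairs makes $x-x'$ orthogonal to both normal cones, and hence $N(x)=N(x')$. The pairs that arise from straight corners thus form a countable definable set, which is finite. ■

## 5 Goldman–Tucker Sets

We now turn the local condition (1.3) into a description of the whole set. Adding a subspace to a set does not affect (1.3), so we restrict attention to sets that contain no line.

**Definition.** A closed convex set is *round* if every point of its relative boundary is an extreme point and has exactly one supporting hyperplane within the affine hull. A *round cone* is a cone generated by a compact round set that lies in a hyperplane missing the origin.

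Thus round means smooth and strictly convex. Polyhedra satisfy (1.3) because $D(x)=T(x)$. Round sets satisfy it because at a boundary point both sides are the same open half-space.

If a cone $K$ is generated by a compact convex set $B$ in a hyperplane missing the origin, then $D_K(0)=T_K(0)=K$, and

$$D_K(\lambda w)=K+\mathbb{R}w=D_B(w)\oplus\mathbb{R}w,\qquad w\in B,\ \lambda>0. \tag{5.1}$$

Hence $K$ satisfies (1.3) if and only if $B$ does. In particular, round cones are Goldman–Tucker sets.

Now let $\Omega$ be any Goldman–Tucker set. By Lemma 2.4, $F=E(d)$ whenever $d\in\operatorname{ri}N(F)$, so each face is determined by its normal cone. If $F\subsetneq G\subsetneq\Omega$ are faces, then $\{0\}\ne N(G)\subsetneq N(F)$, and $N(F)$ is pointed. Therefore

$$F\subsetneq G\subsetneq\Omega\quad\Longrightarrow\quad F\text{ is a corner face.} \tag{5.2}$$

**Theorem 5.1** *Let $\Omega$ be a Goldman–Tucker set that contains no line. With countably many exceptions, every face of $\Omega$ is a point or a half-line and has a one-dimensional normal cone.*

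**Proof.** There are only countably many corner faces by Corollary 4.2. Let $G\ne\Omega$ be a face that is neither a point nor a half-line. Since $G$ contains no line, it is the convex hull of its relative boundary [18, Theorem 18.4]. By (5.2), this boundary is a union of corner faces. Finitely many of them span $\operatorname{aff}G$, and they determine $G=\Omega\cap\operatorname{aff}G$. Hence there are only countably many such $G$. ■

When the number of corner faces is finite, polyhedral and curved pieces cannot coexist.

**Theorem 5.2** *Let $\Omega$ be a Goldman–Tucker set that contains no line and has finitely many corner faces. Then $\Omega$ is a polyhedron, a round set, or a translate of a round cone.*

**Proof.** Every face of $\Omega$ is closed and contains no line, so it contains an extreme point. If there are no corners, then (5.2) shows that every face other than $\Omega$ is a point, and $\Omega$ is round.

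Assume that there are corners. The set $V$ of extreme points that are corners is then finite and nonempty. By (5.2), it contains all extreme points of every face $G\ne\Omega$ of positive dimension. We distinguish two cases.

*Case 1: only finitely many faces are half-lines.* Let $Q$ be the sum of $\operatorname{conv}V$ and the cone generated by the directions of these half-lines. Then $Q$ is a polyhedron contained in $\Omega$. By [18, Theorem 18.5], $Q$ contains every face $G\ne\Omega$ of positive dimension.

We claim that $T(v)\subset D_Q(v)$ for each $v\in V$. Write $T(v)=L(v)\oplus T_0$, where $T_0=T(v)\cap L(v)^\perp$. The cone $T_0$ is pointed, and its dimension is $\dim N(v)\ge2$. Let $u$ generate an extreme ray of $T_0$, let $l\in L(v)$, and set $w=u+l$. Then $w\in T^+(v)$, so $w$ is feasible. Moreover, $w$ is on the boundary of $T(v)$, so $\langle d,w\rangle=0$ for some nonzero $d\in N(v)$. The face $E(d)\ne\Omega$ therefore contains $v+tw$ for small $t\ge0$. It follows that $E(d)\subset Q$ and $w\in D_Q(v)$. The closed convex cone generated by these vectors $w$ is $T(v)$, and $D_Q(v)$ is closed. This proves the claim.

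Suppose that $y\in\Omega\setminus Q$, and let $d=y-P_Q(y)$. The function $\langle d,\cdot\rangle$ attains its maximum over $Q$, and hence attains it at some $v\in V$. Then $\langle d,y-v\rangle>0$, so $y-v\notin D_Q(v)$. This contradicts the claim. Thus $\Omega=Q$.

At this point the theorem has been proved for compact sets: they are polytopes or are round.

*Case 2: infinitely many faces are half-lines.* Some $v\in V$ is the endpoint of infinitely many of them. Let $v+\mathbb{R}_+u=E(d)$ be one such face. Since $v$ is extreme, $u\in D^+(v)=T^+(v)$. If $l\in L(v)$, then $u+l$ belongs to $T^+(v)$, so it is feasible. It is also orthogonal to $d$, and hence is a multiple of $u$. Since $u\notin L(v)$, this forces $l=0$. We conclude that $L(v)=\{0\}$, and that

$$K=D(v)=T(v)$$

is a closed pointed cone. Let $B$ be a compact base of $K$.

Given $w\in B$, choose $t>0$ with $v+2tw\in\Omega$, and let $y=v+tw$. Both $w$ and $-w$ are feasible at $y$, and $\Omega-y=(\Omega-v)-tw$. Hence

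$$D(y)=K+\mathbb{R}w=D_K(w).$$

Thus $K$ satisfies (1.3), and every normal cone of $K$ is a normal cone of $\Omega$. By (5.1), the base $B$, regarded as a subset of its affine hull, is a Goldman–Tucker set with finitely many corner faces.

For $d\in N(v)$ we have

$$E(d)=\Omega\cap\big[v+(K\cap d^\perp)\big],\qquad K\cap d^\perp=D_{E(d)}(v).$$

Each half-line face with endpoint $v$ therefore gives an exposed ray of $K$. So $B$ has infinitely many extreme points, and by the compact case it is round, with $\dim B\ge2$.

Every $w$ on the relative boundary of $B$ now generates an exposed ray of $K$. Hence $\Omega\cap(v+\mathbb{R}_+w)$ is a one-dimensional face of $\Omega$. If this face is bounded, its other endpoint is in $V$, and this happens for only finitely many $w$. The relative boundary of $B$ has no isolated points, and $\Omega$ is closed. It follows that $v+\mathbb{R}_+w\subset\Omega$ for every $w$ on this boundary. By convexity $v+K\subset\Omega$, and thus $\Omega=v+K$. ■

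We can now state the main result.

**Theorem 5.3** *Let $\Omega$ be a definable closed convex set that contains no line. Then $\Omega$ is a Goldman–Tucker set if and only if it is a polyhedron, a round set, or a translate of a round cone.*

**Proof.** We have already seen that these sets satisfy (1.3). Conversely, a Goldman–Tucker set is straight, and its faces are determined by their normal cones. If it is definable, then it has finitely many corner faces by Corollary 4.2, and Theorem 5.2 applies. ■

Definability cannot be dropped from Theorem 5.3, and countable cannot be replaced by finite in Theorem 5.1.

**Theorem 5.4** *For every nonempty closed subset $Z$ of the unit sphere in $\mathbb{R}^n$, $n\ge2$, there is a compact Goldman–Tucker set whose extreme points that are not corners are exactly the points of $Z$.*

**Proof.** For a unit vector $p$, let $\delta(p)$ be its distance from $Z$. For each $j\ge0$, choose a finite $4^{-j-1}$-net in the compact set of unit vectors with $2^{-j}\le\delta(p)\le2^{1-j}$. Let $X$ be the union of $Z$ and these nets. Then $X$ is compact and accumulates only in $Z$. Every unit vector $p$ is within $\frac14\min\{\delta(p)^2,1\}$ of $X$. Hence $\Omega=\operatorname{conv}X$ is compact and has the origin in its interior.

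Let $z\in Z$, and let $u$ be a unit vector orthogonal to $z$. The point $z\cos t+u\sin t$ is within $t^2/4$ of some $q_t\in X$, so $(q_t-z)/t\to u$ as $t\downarrow0$. Thus $T(z)=\{w:\langle z,w\rangle\le0\}$. Since $\Omega$ lies in the unit ball, $D(z)$ consists of the origin and the interior of this half-space. Therefore (1.3) holds at $z$, the point $z$ is not a corner, and the only exposed face other than $\Omega$ that contains $z$ is $\{z\}$.

Now let $x\notin Z$ be a boundary point, and let $U$ be a closed ball about $x$ that misses $Z$. The union $R$ of the faces $E(d)$, $\|d\|=1$, that meet $U$ is compact. It misses $Z$ by the preceding paragraph, so $R\cap X$ is finite. Every boundary point of $\Omega$ in $U$ lies in $\operatorname{conv}(R\cap X)$. Every point of $\Omega$ close to $x$ lies on a segment from the origin to such a boundary point. Hence $\Omega$ agrees near $x$ with the polytope $\operatorname{conv}(\{0\}\cup(R\cap X))$. It follows that (1.3) holds at $x$, and that $x$ is a corner if it is extreme. ■

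If $Z$ is not the whole sphere, then this set is neither polyhedral nor round. By (5.1), the cone over it is a Goldman–Tucker set that is neither polyhedral nor a round cone.

## 6 Conic Programs

Let $K\subset\mathbb{R}^n$ be a closed pointed convex cone with nonempty interior, and let $K^*$ be its dual. Vectors $b$ and $c$ and a subspace $M$ define the primal-dual pair

$$\min\{\langle c,x\rangle: x\in K\cap(b+M)\},\qquad \min\{\langle b,s\rangle: s\in K^*\cap(c+M^\perp)\}. \tag{6.1}$$

The pair is *strictly feasible* if $b+M$ meets $\operatorname{int}K$ and $c+M^\perp$ meets $\operatorname{int}K^*$. Feasible points with $\langle x,s\rangle=0$ are optimal. There are two ways to require that they be strictly complementary:

$$s\in\operatorname{ri}(K^*\cap x^\perp), \tag{6.2}$$

$$x\in\operatorname{ri}(K\cap s^\perp). \tag{6.3}$$

For linear, second-order cone, and semidefinite programs, both reduce to the usual condition.

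**Theorem 6.1** *Every strictly feasible pair (6.1) has a solution satisfying (6.2) if and only if $K$ is straight. Every strictly feasible pair has a solution satisfying both (6.2) and (6.3) if and only if $K$ is a Goldman–Tucker set. If $K$ is definable, the latter holds if and only if $K$ is polyhedral or is a round cone.*

**Proof.** Let $S=K\cap(b+M)$ be an interior section. We first recall why $c+M^\perp$ meets $\operatorname{int}K^*$ exactly when the primal solution set is nonempty and bounded. If $s_0$ is in this intersection, then $\langle c,\cdot\rangle$ and $\langle s_0,\cdot\rangle$ differ by a constant on $S$, and the latter has compact sublevel sets in $K$. If the intersection is empty, then separation gives a nonzero $y\in K\cap M$ with $\langle c,y\rangle\le0$, and the solution set is empty or unbounded.

For $x\in S$ we have $N_K(x)=-(K^*\cap x^\perp)$. By (3.2), a dual feasible $s$ satisfying (6.2) exists if and only if $-c\in\operatorname{ri}N_S(x)$. If $K$ is straight, Theorem 3.2 provides such an $x$. If $K$ is not straight, Lemma 3.1 provides a section and an objective whose only solution is degenerate. The resulting pair is strictly feasible because its primal solution set is a point. This proves the first claim.

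If $K$ is a Goldman–Tucker set, then it is straight, and (1.2) with $d=-s$ shows that (6.2) implies (6.3). Conversely, assume that every strictly feasible pair has a solution satisfying both conditions. Then $K$ is straight. Given a boundary point $x$ of $K$, choose $e\in\operatorname{int}K$, and set

$$b=x,\qquad c=e-x,\qquad M=\mathbb{R}(e-x).$$

The feasible points have the form $x+t(e-x)$ with $t\ge0$, so $x$ is the only primal solution. The pair is therefore strictly feasible, and (6.3) places $x$ in the relative interior of an exposed face. Hence every face of $K$ is exposed, and Lemma 2.4 and Theorem 3.3 give the second claim.

The last claim follows from Theorem 5.3, since a cone with nonempty interior in dimension $n\ge2$ that contains no line is not a round set. ■

Thus strict complementarity is guaranteed for programs over a single $p$-norm cone with $1<p<\infty$, and every definable cone that is neither polyhedral nor round admits a strictly feasible counterexample. By the symmetry of (6.1), condition (6.3) can always be met if and only if $K^*$ is straight, and $K$ is a Goldman–Tucker set if and only if $K^*$ is.

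For cones whose faces are all exposed, such as the spectrahedral cones (Ramana and Goldman [17]), condition (6.2) implies (6.3). For definable cones of this kind, (6.2) alone therefore forces the dichotomy, and Lemma 3.1 shows that the counterexample can have a two-dimensional primal feasible set.

For products, no definability assumption is needed. We use the theorem of Klee [13] that a closed convex cone in $\mathbb{R}^n$ is polyhedral if its cone of feasible directions is closed at every point.

**Corollary 6.2** *Let $K=K_1\times K_2$, where $K_1$ and $K_2$ are nonzero closed pointed convex cones with nonempty interiors. Every strictly feasible pair (6.1) has a solution satisfying (6.2) if and only if $K_1$ and $K_2$ are polyhedral.*

**Proof.** Assume that $K$ is straight. Let $x\in K_1$ and $w\in T_{K_1}(x)$, and choose a nonzero $u\in K_2$. Then $(w,u)\in T_K^+(x,0)$, so $w\in D_{K_1}(x)$. Hence $D_{K_1}(x)$ is closed, and $K_1$ is polyhedral by Klee's theorem. The same argument applies to $K_2$. The converse holds because polyhedra are straight. ■

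In particular, a single nonnegative slack variable destroys the guarantee for every nonpolyhedral cone.

## 7 Dual Certificates

Let $\rho$ be a norm on $\mathbb{R}^n$. A matrix $\Phi$ *recovers* $x$ if $x$ is the only solution of

$$\min\{\rho(y):\Phi y=\Phi x\}.$$

A *nondegenerate certificate* is a vector in the range of $\Phi^T$ that lies in $\operatorname{ri}\partial\rho(x)$. For the $\ell_1$ norm, recovery implies that such a certificate exists; see Grasmair, Haltmeier, and Scherzer [12]. For group sparsity norms it does not; see Fadili, Nghia, and Tran [10]. The following result shows that the second behavior occurs for every norm with uncountably many nontrivial subdifferentials.

**Theorem 7.1** *Let $\Omega$ be the unit ball of $\rho$, and let $\rho(x)=1$. Every matrix that recovers $x$ has a nondegenerate certificate if and only if $\Omega$ is straight at $x$. The points with this property at which $\rho$ is not differentiable have only countably many different subdifferentials, and only finitely many if $\rho$ is definable.*

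**Proof.** The set $\partial\rho(x)$ consists of the vectors in $N(x)$ of dual norm one, and it is a base of this cone. Thus a nondegenerate certificate exists if and only if $M^\perp$ meets $\operatorname{ri}N(x)$, where $M$ is the null space of $\Phi$. Also, $\Phi$ recovers $x$ if and only if $M\cap D(x)=\{0\}$.

Suppose that $\Phi$ recovers $x$ and has no such certificate. By [18, Theorem 11.2], there is a $w\in M$ such that $\langle\cdot,w\rangle$ is negative on $\operatorname{ri}N(x)$. Then $w\in T^+(x)\setminus D(x)$, so $\Omega$ is not straight at $x$.

Conversely, if $w\in T^+(x)\setminus D(x)$, then any matrix with null space $\mathbb{R}w$ recovers $x$. By Lemma 2.1, no vector in $\operatorname{ri}N(x)$ is orthogonal to $w$, so there is no nondegenerate certificate.

The remaining claims follow from Corollary 4.2, because the points of the unit sphere of $\rho$ at which $\rho$ is not differentiable are the corners of $\Omega$. ■
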